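# Densities and Dimensions of the Invariant Measure of the Prediction Filter of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the invariant measure of the prediction filter of a finite state Hidden Markov Model with continuous observations has a density, and describe it when it has none. The transition matrix is positive and invertible, and the observation densities are analytic and distinct. The measure is then always absolutely continuous on a smooth algebraic variety. We list the possible varieties, which are products of members of four infinite families and of three exceptional varieties. All of them occur for a scalar signal in Gaussian white noise. As applications we obtain exact conditions for geometric ergodicity in total variation and, for generic models, for the existence of a joint density of the filter and its derivatives, or of several filters.

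## 1 Introduction

This paper is concerned with the stationary law of the prediction filter of a Hidden Markov Model (HMM) with $N$ states and observations in $\mathbf R^d$. In their study of the maximum likelihood estimator, Mevel and Finesso [17] express their limits as integrals against three invariant measures. These belong to the filter, to the filter together with its parameter derivatives, and to the filters of two competing models. The last one is called a joint density in [17]. We ask whether these measures do have densities and, if not, on what sets they live. The difficulty is that the noise is degenerate: one scalar observation per step may have to drive a filter with any number of coordinates.

The study of the invariant measure began with Blackwell [3], and Chigansky and van Handel [5] have characterized its uniqueness. For a finite alphabet it can be a singular fractal measure, see Bárány, Pollicott and Simon [1]. For continuous observations, Le Gland and Mevel [15] and Douc and Matias [6] have proved geometric ergodicity for Lipschitz test functions. This gives neither densities nor Harris recurrence (on the latter point see Jensen [13]). The work closest to ours is that of Brockett and Clark [4]. In continuous time, they attached a Lie algebra to the filter and found finite state examples where the conditional law stays on a manifold of low dimension. To our knowledge such examples have not been classified.

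We give the classification in discrete time (Theorem 4.1). It implies, for instance, that for a prime number $N$ of states the invariant measure has dimension $1$, $N-2$ or $N-1$. It also shows that there is a signal with 27 levels in Gaussian white noise whose filter lives on the 16–dimensional Cayley plane. We then treat ergodicity in total variation (Theorem 5.1), the derivatives of the filter (Theorem 6.1), and several filters (Theorem 7.1).

Several tools are borrowed. The passage from a rank condition to densities and small sets follows Jakubczyk and Sontag [12], Mokkadem [19], and Meyn and Tweedie [18, Chapter 7]. Algebraic groups and their flag varieties are classical in the theory of random matrix products [8]. Recognizing an irreducible Lie algebra from a diagonal element is an idea of Gabber and Kostant, see Katz [14, Chapter 1], where prime dimensions are also singled out. The list of representations that we use is Howe's [9], and our construction of positive matrices is in the spirit of Lusztig [16].

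## 2 Statistical model

The data are generated by a *true* HMM $\{X_n,Y_n,\ n\ge0\}$ with the following properties.

- $\{X_n\}$ is a Markov chain on a finite set $S_\bullet$, with a positive transition matrix.
- Given this chain, the $Y_n\in\mathbf R^d$ are independent, and $Y_n$ has a positive continuous Lebesgue density $b_\bullet^{X_n}$.

The data are processed with a *model*, which need not be the true one. A model consists of a stochastic matrix $Q=(q^{i,j})$ on $S=\{1,\dots,N\}$, $N\ge2$, and probability densities $b=(b^1,\dots,b^N)$ on $\mathbf R^d$. All models satisfy the next two assumptions.

**Assumption A :** $Q$ is positive and invertible.

**Assumption B :** The $b^i$ are positive, real analytic and pairwise distinct.

**Example 2.1** [Gaussian model] Let $b^i$ be the $\mathcal N(h^i,I)$ density. Assumption B says that the levels $h^i\in\mathbf R^d$ are distinct.

Write $*$ for transposition and $e=(1,\dots,1)^*$. Put $B(y)=\mathrm{diag}[b^i(y)]$ and $M(y)=Q^*B(y)$. The prediction filter takes values in the simplex $\mathcal P(S)$, which we regard as a subset of the projective space $\mathbf P^{N-1}(\mathbf C)$. It satisfies

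$$p_{n+1}=M(Y_n)\cdot p_n\ ,\qquad\text{where}\quad g\cdot p=\frac{gp}{e^*gp}\ .\tag{1}$$

For $n\ge1$ all entries of $p_n$ are at least $\min q^{i,j}$. Consider $x_n=\log p_n$ as an element of $\mathbf R^N/\mathbf Re$, with the norm $\|x\|=\max x^i-\min x^i$. Then

$$x_{n+1}^j=\log\sum_i q^{i,j}\,b^i(Y_n)\exp(x_n^i)\ .\tag{2}$$

The right side is bounded in this norm. Its Jacobian $J(Y_n,x_n)$ is an invertible stochastic matrix. By Birkhoff's contraction theorem [2], the norm of $J$ on the quotient is at most some $\tau<1$ that depends only on $Q$.

Consequently, the filter started in the remote past of a stationary data sequence has a limit that does not depend on the starting point. Its joint law with the hidden state is the unique invariant probability $\mu$ of the chain $(X_n,p_n)$. We write $\nu$ for the marginal of $\mu$ on $\mathcal P(S)$. The construction shows that

$$\text{every nonempty closed set stable under all the updates carries }\nu\ .\tag{3}$$

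The same holds for several filters driven by the same data. Adjoining $Y_n$ to the chain, as in [17], only adds a coordinate with conditional density $b_\bullet^{X_n}$, so we leave it out.

Examples will be built with the following normalization.

**Lemma 2.2** *Let $b$ satisfy Assumption B, and let $A$ be a positive invertible matrix. There are a matrix $Q$ satisfying Assumption A, a positive diagonal matrix $C$, and $\rho>0$, such that $M(0)=\rho^{-1}CAC^{-1}$.*

**Proof:** Let $u$ be a positive left eigenvector of $AB(0)^{-1}$, with eigenvalue $\rho$. Take $C=\mathrm{diag}[u]$ and $Q^*=\rho^{-1}CAB(0)^{-1}C^{-1}$. Then $e^*Q^*=e^*$. ∎

## 3 The Lie algebra of the filter

### 3.1 Three recursions

We treat together three recursions of the form $\xi_{n+1}=M(Y_n)\cdot\xi_n$. Each evolves in an open subset $\Xi$ of an affine space.

**(a) One filter.** Here $\Xi$ is the open simplex.

**(b) Several filters.** Here $\Xi$ is a product of open simplices and $M(y)$ is block diagonal. Normalizations, traces and scalars are understood block by block.

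**(c) A filter and its derivatives up to order $r\ge1$.** The model depends on $\theta$ in an open subset of $\mathbf R^l$. We fix $\theta$ and require

**Assumption C :** $Q_\theta$ and $b_\theta(y)$ are analytic in $(\theta,y)$, and $\kappa(y)=\sum_{1\le|\gamma|\le r}\|\partial_\theta^\gamma\log b_\theta(y)\|$ is integrable against each $b_\bullet^i$.

Let $R=\mathbf R[t_1,\dots,t_l]/\mathfrak m^{r+1}$, where $\mathfrak m=(t_1,\dots,t_l)$. Let $\xi_n\in R^N$ and $M(y)\in GL_N(R)$ be the Taylor polynomials in $t$ of $p_n^{\theta+t}$ and $M_{\theta+t}(y)$. Then (1) holds over $R$. The space $\Xi$ consists of the $\xi\in R^N$ with $e^*\xi=1$ and positive constant term. Thus $\xi_n$ lists the derivatives $\partial^\gamma p_n^\theta$, $|\gamma|\le r$, each mixed derivative being counted once. The extended chain of [17] corresponds to $r=2$.

In case (c) the vectors $\partial^\gamma x$, $|\gamma|\le r$, are global coordinates on $\Xi$. Put $a_k(\xi)=\max_{|\gamma|=k}\|\partial^\gamma x\|^{1/k}$ for $1\le k\le r$. All derivatives of positive order of $z\mapsto\log\sum_i\exp(z^i)$ are bounded. Differentiating (2) therefore gives, for $|\gamma|=k$,

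$$\partial^\gamma x_{n+1}=J(Y_n,x_n)\,\partial^\gamma x_n+f_\gamma\ ,\qquad
\|f_\gamma\|\le \mathrm{const}\,\Big[1+\kappa(Y_n)+\sum_{j<k}a_j(\xi_n)\Big]^k .\tag{4}$$

Here $f_\gamma$ is a continuous function of $Y_n$, $x_n$, and the derivatives of $x_n$ of order less than $k$.

In all three cases, under the constant input $y=0$, the sequence $\xi_n$ converges to a point $\xi_\infty\in\Xi$, uniformly for $\xi_0$ in compact sets. For $x_n$ this is the contraction principle. For the derivatives it follows from (4) by induction on $k$.

### 3.2 Densities and small sets

Let $\omega_k(y)$ be the traceless part of $M(y)^{-1}\partial_{y_k}M(y)=\partial_{y_k}\log B(y)$. Let $\mathfrak a$ be the real span of these diagonal matrices, over all $k$ and $y$.

**Definition 3.1** *$\mathfrak s$ is the real span of the matrices $g^{-1}Hg$, where $H\in\mathfrak a$ and $g$ is a finite, possibly empty, product of matrices $M(y)$.*

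For a sequence $y_1,y_2,\dots$ in $\mathbf R^d$, put $\Psi_0=I$, $\Psi_j=M(y_j)\cdots M(y_1)$, and $U_{j,k}=\Psi_{j-1}^{-1}\omega_k(y_j)\Psi_{j-1}$.

**Lemma 3.2** *The space $\mathfrak s$ is a Lie algebra, normalized by every $M(y)$. For some $n_0$, the matrices $U_{j,k}$ with $j\le n_0$ span $\mathfrak s$ for almost every $(y_1,\dots,y_{n_0})$.*

**Proof:** By definition $M(y)^{-1}\mathfrak sM(y)\subset\mathfrak s$, and equality follows by counting dimensions. For $U\in\mathfrak s$ we have

$$M(y)[\omega_k(y),U]M(y)^{-1}=\partial_{y_k}\big(M(y)UM(y)^{-1}\big)\in\mathfrak s\ .$$

Hence $[\mathfrak a,\mathfrak s]\subset\mathfrak s$. Conjugating by the products $g$ gives $[\mathfrak s,\mathfrak s]\subset\mathfrak s$.

Among all finite sequences choose one, of length $n_0$ say, for which the span $L$ of the $U_{j,k}$ has maximal dimension. No prolongation of the sequence enlarges $L$. So $L$ contains $(g\Psi_{n_0})^{-1}\omega_k(y)\,g\Psi_{n_0}$ for all $g$, $k$ and $y$. Thus $L\supset\Psi_{n_0}^{-1}\mathfrak s\Psi_{n_0}=\mathfrak s$. A maximal minor that is nonzero at this sequence is an analytic function, and so is nonzero almost everywhere. ∎

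A matrix $U$ induces the vector field $\widehat U(\xi)=U\xi-(e^*U\xi)\xi$ on $\Xi$. It vanishes when $U$ is scalar. Let $\Pi$ denote the transition kernel of $Z_n=(X_n,\xi_n)$.

**Proposition 3.3** *Let $\mathcal V$ be a nonempty submanifold, closed in $\Xi$ and stable under all the updates. Assume that $T_\xi\mathcal V=\{\widehat U(\xi):U\in\mathfrak s\}$ for every $\xi\in\mathcal V$.*

*(i) Every invariant probability carried by $S_\bullet\times\mathcal V$ is absolutely continuous with respect to the product of counting measure and the volume of $\mathcal V$.*

*(ii) There is a nonzero measure $\eta$ such that, for every compact $K\subset\mathcal V$ and all large $n$, we have $\Pi^n(z,\cdot)\ge c_{K,n}\,\eta$ on $S_\bullet\times K$, with $c_{K,n}>0$.*

**Proof:** The partial derivatives of $(y_1,\dots,y_{n_0})\mapsto\Psi_{n_0}\cdot\xi$ are the images of the vectors $\widehat U_{j,k}(\xi)$ under the differential of $\xi\mapsto\Psi_{n_0}\cdot\xi$. This differential is injective. By Lemma 3.2, for each $\xi\in\mathcal V$ the map is a submersion into $\mathcal V$ on an open set of full measure. The observations have a joint density, so the law of $\xi_{n_0}$ is absolutely continuous from every starting point in $S_\bullet\times\mathcal V$. This proves (i).

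Since $\mathcal V$ is closed, it contains $\xi_\infty$. Take an input at which the map is a submersion for $\xi=\xi_\infty$, and select $\dim\mathcal V$ input coordinates with invertible Jacobian. Apply the inverse function theorem, with $\xi$ and the other input coordinates as parameters. We obtain an open neighbourhood $O$ of $\xi_\infty$ in $\mathcal V$, a nonempty open set $O'\subset\mathcal V$, and a bounded set of inputs with the following property. For every $\xi\in O$, the image of Lebesgue measure on these inputs dominates a fixed positive multiple of the volume on $O'$.

The true transition probabilities are positive, and the true densities are locally bounded below. Hence $\Pi^{n_0}(z,\cdot)\ge\eta$ on $S_\bullet\times O$, for some $\eta\ne0$.

For $n$ large, $n$ steps of zero input send $K$ into $O$. By compactness, so do all inputs close enough to zero. These have probability bounded below, and the Markov property gives (ii). ∎

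**Remark 3.4** If $\mathfrak s$ contains all traceless matrices (block diagonal in case (b), over $R$ in case (c)), we may take $\mathcal V=\Xi$. Indeed a tangent vector $w$ satisfies $e^*w=0$. So $U=we^*$ is traceless and $\widehat U(\xi)=w$.

## 4 Classification of the invariant measures

This section and the next concern one filter. We use two facts from representation theory.

First, let a connected complex semisimple group act irreducibly on $\mathbf C^N$. Then it has exactly one closed orbit in $\mathbf P^{N-1}(\mathbf C)$, namely the orbit of the highest weight line [7, §23.3].

Second, by [9, Theorem 4.6.3], the nontrivial irreducible representations of simple complex Lie algebras whose weight spaces all have dimension one are exactly those in the second column of the table. The first column gives the closed orbit, and $D$ is its dimension. A few small cases appear twice.

| Variety | Representation | $N$ | $D$ |
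|---|---|---|---|
| Veronese, $k,m\ge1$ | $S^k\mathbf C^{m+1}$ or its dual, for $\mathfrak{sl}_{m+1}$; when $k=1$ and $m$ is odd, also for $\mathfrak{sp}_{m+1}$ | $\binom{m+k}{k}$ | $m$ |
| Grassmannian, $2\le k\le m-2$ | $\Lambda^k\mathbf C^m$, for $\mathfrak{sl}_m$ | $\binom mk$ | $k(m-k)$ |
| Quadric, $m\ge5$ | $\mathbf C^m$, for $\mathfrak{so}_m$; when $m=7$, also for $G_2$ | $m$ | $m-2$ |
| Spinor variety, $m\ge3$ | half-spin for $\mathfrak{so}_{2m}$, spin for $\mathfrak{so}_{2m-1}$ | $2^{m-1}$ | $\binom m2$ |
| Lagrangian Grassmannian $LG(3,6)$ | third fundamental, for $\mathfrak{sp}_6$ | 14 | 6 |
| Cayley plane | minuscule, for $E_6$ | 27 | 16 |
| Freudenthal variety | minuscule, for $E_7$ | 56 | 27 |

Call a variety *admissible* if, after a complex linear change of coordinates, it is a Segre product of one or more varieties of the table. In a Segre product the numbers $N$ multiply and the dimensions $D$ add.

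**Theorem 4.1** *Let $\mathcal X\subset\mathbf P^{N-1}(\mathbf C)$ be the Zariski closure of the support of $\nu$, and let $D=\dim\mathcal X$.*

*(i) $\mathcal X$ is admissible, and does not depend on the true HMM.*

*(ii) $\mathcal X$ meets the open simplex in a real analytic manifold $\mathcal V$ of dimension $D$, and $\nu$ is absolutely continuous with respect to the volume of $\mathcal V$.*

*(iii) Up to a change of coordinates, every admissible variety arises from a correctly specified Gaussian model with $d=1$.*

**Lemma 4.2** *The space $\mathfrak a$ contains a matrix with distinct diagonal entries. The algebra $\mathfrak s_{\mathbf C}$ is semisimple and acts irreducibly on $\mathbf C^N$. For a suitable Cartan subalgebra, the weight spaces are the coordinate axes.*

**Proof:** Distinct probability densities are not proportional. So for $i\ne j$ the linear form $H\mapsto H_{ii}-H_{jj}$ is not identically zero on $\mathfrak a$. Fix $H\in\mathfrak a$ outside the kernels of all these forms.

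Let $L\ne0$ be a complex subspace stable under $\mathfrak s$. Being stable under $H$, it is spanned by coordinate vectors. The same holds for $M(0)L$, because $M(0)$ normalizes $\mathfrak s$. But $M(0)L$ contains a column of $M(0)$, whose entries are all positive. Hence $M(0)L=\mathbf C^N$, and $L=\mathbf C^N$.

An irreducible subalgebra of $\mathfrak{sl}_N(\mathbf C)$ is semisimple [10, Proposition 19.1]. The semisimple element $H$ lies in a Cartan subalgebra. Each weight space of that subalgebra is contained in an eigenspace of $H$, and so is a coordinate axis. ∎

**Proof of Theorem 4.1 (i) and (ii):** Let $G\subset SL_N(\mathbf C)$ be the connected group with Lie algebra $\mathfrak s_{\mathbf C}$. Let $\mathcal X_0$ be its closed orbit, which is smooth and irreducible.

The representation is a tensor product of nontrivial irreducible representations of the simple ideals of $\mathfrak s_{\mathbf C}$. A multiple weight in a factor would give a multiple weight in the product. By Lemma 4.2, every factor is therefore in the table. The highest weight vector is the tensor product of those of the factors, so $\mathcal X_0$ is admissible.

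Each $M(y)$ normalizes $G$, and so does complex conjugation. By uniqueness of the closed orbit,

$$M(y)\,\mathcal X_0=\mathcal X_0\ ,\qquad\overline{\mathcal X_0}=\mathcal X_0\ .\tag{5}$$

The highest weight line is a coordinate axis, that is, a vertex of the simplex. So $\mathcal X_0\cap\mathcal P(S)$ is nonempty, and it carries $\nu$ by (3). Since $\nu$ gives no mass to the boundary of the simplex, it is carried by $\mathcal V=\mathcal X_0\cap\Xi$.

By (5), the real points of $\mathcal X_0$ form a real analytic manifold of dimension $\dim\mathcal X_0$. Its tangent space at $p$ is the real part of $T_p\mathcal X_0=\{\widehat U(p):U\in\mathfrak s_{\mathbf C}\}$. Proposition 3.3 applies, and $\nu$ is absolutely continuous on $\mathcal V$.

Finally, a polynomial that vanishes on the support of $\nu$ vanishes on a set of positive volume in $\mathcal V$. By analyticity it vanishes on an open subset of $\mathcal V$, and hence on $\mathcal X_0$. Thus $\mathcal X=\mathcal X_0$. ∎

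**Proof of Theorem 4.1 (iii):** Take a tensor product of representations from the table. Let $\mathfrak g$ be the split real form of the corresponding semisimple algebra, acting on $\mathbf R^N$. Denote its simple roots by $\alpha_a$ and its Chevalley generators by $E_a,F_a$. We use the contravariant Euclidean inner product, for which $E_a^*=F_a$ and the weight lines are orthogonal.

*Step 1: a positive basis.* We choose unit weight vectors $u_\lambda$ such that

$$\langle F_au_{\lambda+\alpha_a},u_\lambda\rangle\ge0\quad\text{for all }a\ ,$$

with the convention that $u_\lambda=0$ if $\lambda$ is not a weight. We proceed by induction on the depth of $\lambda$ below the highest weight. For $a\ne a'$, the relation $[E_a,F_{a'}]=0$ gives

$$\langle F_au_{\lambda+\alpha_a},F_{a'}u_{\lambda+\alpha_{a'}}\rangle=\langle E_{a'}u_{\lambda+\alpha_a},E_au_{\lambda+\alpha_{a'}}\rangle\ .$$

By the induction hypothesis, both vectors on the right are nonnegative multiples of $u_{\lambda+\alpha_a+\alpha_{a'}}$. So the vectors $F_au_{\lambda+\alpha_a}$ have nonnegative inner products. They lie on one line, so the nonzero ones point in the same direction. We take $u_\lambda$ in that direction.

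In this basis $T=\sum_a(E_a+F_a)$ is symmetric and nonnegative. It is irreducible, because every weight line is reached from the highest one by the $F_a$. Hence $A=\exp T$ is positive and invertible.

*Step 2: the model.* Choose $H=\mathrm{diag}[h^i]$ in the Cartan subalgebra of $\mathfrak g$ so that the $h^i$ are distinct and the numbers $\pm\alpha_a(H)$ are distinct. Take the Gaussian model with levels $h^i$, and with $Q$ given by Lemma 2.2. Then $\mathfrak a=\mathbf RH$, and $M(y)$ is a scalar multiple of $CA\exp(yH)C^{-1}$.

*Step 3: its Lie algebra.* Put $\mathfrak s'=C^{-1}\mathfrak sC$. The matrices $A\exp(yH)$ normalize $\mathfrak g$, so $\mathfrak s'\subset\mathfrak g$.

Conversely, $\mathfrak s'$ is stable under $\exp(\mathrm{ad}\,T)$. The operator $\mathrm{ad}\,T$ is diagonalizable with real eigenvalues, so it is a polynomial in $\exp(\mathrm{ad}\,T)$. Therefore $\mathfrak s'$ contains

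$$[H,T]=\sum_a\alpha_a(H)(E_a-F_a)\ .$$

The matrices $E_a$ and $F_a$ are eigenvectors of $\mathrm{ad}\,H$ with distinct nonzero eigenvalues, so each of them belongs to $\mathfrak s'$. They generate $\mathfrak g$, and thus $\mathfrak s'=\mathfrak g$. The proof of (i) identifies $\mathcal X$ with the required variety. We may take this model as the true HMM. ∎

Reading the table gives

**Corollary 4.3** *The measure $\nu$ has a Lebesgue density on the simplex if and only if $\mathfrak s_{\mathbf C}$ is $\mathfrak{sl}_N$ or a conjugate of $\mathfrak{sp}_N$. If $N\ge3$ is prime, the possible values of $D$ are exactly $1$, $N-2$ and $N-1$.*

For the second statement, note that when $2\le k\le m-2$ the number $\binom mk$ exceeds $m$ and divides $m!$. It is therefore not prime.

**Example 4.4** Take the Gaussian model with levels $-h,0,h$, where $\exp(h^2/2)=13/7$, and

$$Q=\begin{pmatrix}4/7&2/7&1/7\\4/13&5/13&4/13\\1/7&2/7&4/7\end{pmatrix}.$$

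If $p\propto(1,t,t^2)$ and $u=t\exp(hy)$, then

$$M(y)p\ \propto\ \big((2+u)^2,\ (2+u)(1+2u),\ (1+2u)^2\big)\ .$$

So $\mathcal X$ is the conic of geometric progressions.

**Remark 4.5** The stationary filter needs exactly $D$ real numbers. If it is a locally Lipschitz function of a statistic in $\mathbf R^k$, then Theorem 4.1 (ii) forces $k\ge D$.

Conversely, let the first coordinate vector $e_1$ be the highest weight vector. By the Bruhat decomposition, $\mathcal X\cap\{p^1\ne0\}$ consists of the points $\exp(\sum z_\beta F_\beta)e_1$. Here $\beta$ runs over the $D$ positive roots whose lowering operator $F_\beta$ does not kill $e_1$. The coordinate along $F_\beta e_1$ is $z_\beta$ plus a polynomial in the $z_{\beta'}$ of smaller height. Hence $D$ of the ratios $p^i/p^1$ determine all the others polynomially.

## 5 Ergodicity in total variation

We can now say exactly when geometric ergodicity extends from Lipschitz functions to all bounded measurable functions.

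**Theorem 5.1** *There are $c<\infty$ and $\rho<1$ such that, for every $z=(i,p)$ with $p\in\mathcal X\cap\mathcal P(S)$,*

$$\|\Pi^n(z,\cdot)-\mu\|_{TV}\le c\,\rho^n\ .$$

*If $p\notin\mathcal X$, then $\Pi^n(z,\cdot)$ and $\mu$ are mutually singular for every $n$. In particular, the chain on $S_\bullet\times\mathcal P(S)$ is uniformly ergodic if and only if $\nu$ has a Lebesgue density.*

**Proof:** One update sends $\mathcal X\cap\mathcal P(S)$ into a fixed compact subset of $\mathcal V$. Proposition 3.3 (ii) then gives Doeblin's condition on $S_\bullet\times(\mathcal X\cap\mathcal P(S))$, which proves the bound. By (5), a filter started outside $\mathcal X$ never enters it. ∎

Call a model *full* if $\mathfrak s=\mathfrak{sl}_N(\mathbf R)$. Full models are generic, and there is a simple sufficient condition.

**Proposition 5.2** *(i) Suppose that $b^ib^j/(b^kb^l)$ is constant only when $\{i,j\}=\{k,l\}$. Then the model is full for every $Q$. For the Gaussian model, the condition is that $h^i+h^j=h^k+h^l$ has only trivial solutions.*

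*(ii) For any $b$, the model is full for all $Q$ outside a proper algebraic subset of the stochastic matrices.*

**Proof:** (i) The hypothesis lets us choose $H\in\mathfrak a$ for which the differences $H_{ii}-H_{jj}$, $i\ne j$, are distinct and nonzero. Since $\mathfrak s$ is stable under $\mathrm{ad}\,H$, it is spanned by diagonal matrices and some of the matrix units $E_{ij}$. By irreducibility, the directed graph formed by these units is strongly connected. Brackets along its paths give every $E_{ij}$ with $i\neq j$, and these generate $\mathfrak{sl}_N$.

(ii) Apply Lemma 2.2 with $A=I+ee^*$. Then $M(0)$ has two distinct positive eigenvalues, whose eigenspaces are a line $L_1$ and a hyperplane $L_2$. Conjugation by $M(0)$ splits $\mathfrak s$ into a block diagonal part, a part $\mathfrak s_-\subset\mathrm{Hom}(L_1,L_2)$, and a part $\mathfrak s_+\subset\mathrm{Hom}(L_2,L_1)$.

The space $L_1+\mathfrak s_-L_1$ is stable under $\mathfrak s$. By irreducibility, $\mathfrak s_-=\mathrm{Hom}(L_1,L_2)$. The transposed argument gives $\mathfrak s_+=\mathrm{Hom}(L_2,L_1)$. These two spaces generate $\mathfrak{sl}_N$, so this model is full.

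For this model, choose $N^2-1$ of the matrices $g^{-1}Hg$ that form a basis of $\mathfrak{sl}_N$. As $Q$ varies, the determinant of this family is a rational function of $Q$ that is not identically zero. The model is full wherever it does not vanish. ∎

## 6 The derivatives of the filter

We turn to case (c), under Assumption C. Call a direction $v\in\mathbf R^l\setminus\{0\}$ *neutral* if there are numbers $C_1,\dots,C_N$ and a function $c$ such that

$$\partial_v\log\big[q_\theta^{i,j}\,b_\theta^i(y)\big]=C_j-C_i+c(y)\qquad\text{for all }i,j,y\ .\tag{6}$$

With $C=\mathrm{diag}[C_i]$, this reads $\partial_vM_\theta(y)=[C,M_\theta(y)]+c(y)M_\theta(y)$. This first order condition decides the question for derivatives of every order.

**Theorem 6.1** *Assume that the model is full at $\theta$, and let $r\ge1$.*

*(i) If there is no neutral direction, then $Z_n=(X_n,(\partial^\gamma p_n^\theta)_{|\gamma|\le r})$ has a unique invariant probability $\mu_\theta$, and it has a Lebesgue density. Moreover $\|\Pi^n(z,\cdot)-\mu_\theta\|_{TV}\le c\,W(z)\rho^n$ for every $z$, with $W$ continuous and $\rho<1$.*

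*(ii) If $v$ is neutral, every invariant probability is carried by the Lebesgue null set*

$$\partial_vp^i=\Big(C_i-\sum_jC_jp^j\Big)p^i\ ,\qquad i\in S\ .$$

*A chain started outside this set never enters it, so it does not converge in total variation.*

**Proof:** (i) We first show that $\mathfrak s=\mathfrak{sl}_N\otimes R$. Let $\mathfrak k_j$ be the image of $\mathfrak s\cap(\mathfrak{sl}_N\otimes\mathfrak m^j)$ in $\mathfrak{sl}_N\otimes\mathfrak m^j/\mathfrak m^{j+1}$. Fullness says that $\mathfrak k_0=\mathfrak{sl}_N$, and we have $[\mathfrak k_i,\mathfrak k_j]\subset\mathfrak k_{i+j}$. The adjoint representation of $\mathfrak{sl}_N$ is absolutely irreducible. Hence $\mathfrak k_1=\mathfrak{sl}_N\otimes\Lambda$, for some space $\Lambda$ of linear forms in $t$.

Suppose that some $v\ne0$ is annihilated by $\Lambda$. Substitute $t=\varepsilon v$, with $\varepsilon^2=0$. Elements of $\mathfrak s$ with zero constant term are sent to zero. So the image of $\mathfrak s$ is a graph $\{U+\varepsilon\,\delta(U):U\in\mathfrak{sl}_N(\mathbf R)\}$. As it is a Lie algebra, $\delta$ is a derivation, and therefore $\delta=[C,\cdot]$ for a real matrix $C$.

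The image of $\mathfrak a$ consists of diagonal matrices. So $[C,H]$ is diagonal for some diagonal $H$ with distinct entries, and $C$ is diagonal. Define $P(y)$ by

$$M_\theta(y)+\varepsilon\,\partial_vM_\theta(y)=(I+\varepsilon C)\,(I+\varepsilon P(y))\,M_\theta(y)\,(I-\varepsilon C)\ .$$

The left side normalizes the graph, which equals $(I+\varepsilon C)\,\mathfrak{sl}_N(\mathbf R)\,(I-\varepsilon C)$. Hence $I+\varepsilon P(y)$ normalizes $\mathfrak{sl}_N(\mathbf R)$. This means that $P(y)$ commutes with $\mathfrak{sl}_N(\mathbf R)$, so $P(y)$ is scalar. Then $v$ is neutral, contrary to the hypothesis.

Thus $\Lambda$ contains all linear forms. Since $[\mathfrak{sl}_N,\mathfrak{sl}_N]=\mathfrak{sl}_N$, induction gives $\mathfrak k_j=\mathfrak{sl}_N\otimes\mathfrak m^j/\mathfrak m^{j+1}$ for all $j$. Hence $\mathfrak s=\mathfrak{sl}_N\otimes R$.

By Remark 3.4, Proposition 3.3 applies with $\mathcal V=\Xi$. The chain is therefore irreducible and aperiodic, compact sets are small, and any invariant probability has a density.

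It remains to check a drift condition. Taking $k$–th roots in (4) gives

$$a_k(\xi_{n+1})\le\tau^{1/r}a_k(\xi_n)+c_1\Big[1+\kappa(Y_n)+\sum_{j<k}a_j(\xi_n)\Big]\ .$$

For $0<s<1$, the function $W=1+\|x\|+\sum_{k=1}^rs^ka_k$ has compact sublevel sets. By Assumption C and the boundedness of (2),

$$\Pi W\le\Big(\tau^{1/r}+\frac{c_1s}{1-s}\Big)W+c_2\ .$$

The coefficient of $W$ is less than one for small $s$. An irreducible aperiodic chain with such a drift towards a small set has a unique invariant probability and is $W$–uniformly ergodic [18, Theorems 15.0.1 and 16.0.1]. This proves (i).

(ii) Put $w_n=\partial_vx_n-(C_1,\dots,C_N)^*$ in $\mathbf R^N/\mathbf Re$. The set in the statement is $\{w=0\}$. Differentiating (2) and using (6) gives $w_{n+1}=J(Y_n,x_n)w_n$. Hence $\|w_n\|\le\tau^n\|w_0\|$, so $w=0$ under every invariant probability. Since $J$ is invertible, $w_0\ne0$ implies $w_n\ne0$ for all $n$. ∎

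**Corollary 6.2** *Consider a full Gaussian model, and integrable observations. If $\theta=(Q,h^1,\dots,h^N)$, case (ii) holds. If $h^1$ is known and $\theta=(Q,h^2,\dots,h^N)$, case (i) holds.*

**Proof:** We have $\partial_v\log b^i(y)=(\partial_vh^i)^*(y-h^i)$. So (6) holds exactly when all the $\partial_vh^i$ equal one vector $s$ and, for some constant $c_0$,

$$\partial_v\log q^{i,j}=C_j-C_i+s^*h^i+c_0\ .$$

The rows of $\partial_vQ$ sum to zero exactly when $C_i-\sum_jq^{i,j}C_j=s^*h^i+c_0$ for all $i$. This Poisson equation is solvable for exactly one $c_0$, and it then determines the $C_i$ up to a common constant. So each $s\in\mathbf R^d$ gives exactly one $v$, and $s=0$ gives $v=0$. ∎

## 7 The joint law of two filters

We now run two models on the same data, with update matrices $M(y)$ and $M'(y)$. Let $\nu_{1,2}$ be the stationary law of $(p_n,p_n')$. Call the models *conjugate*, respectively *dual*, if $N=N'$ and, after the states of the second model are renamed,

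$$M'(y)=c(y)\,CM(y)C^{-1}\ ,\qquad\text{respectively}\qquad M'(y)=c(y)\,C\,[M(y)^*]^{-1}C^{-1}\ .$$

Here $c$ is a scalar function, and $C=\mathrm{diag}[C_i]$ is real and invertible.

**Theorem 7.1** *For two full models, $\nu_{1,2}$ has a Lebesgue density if and only if the models are neither conjugate nor dual. Conjugate models satisfy $p'=C\cdot p$, and dual models satisfy $\sum_ip^ip'^i/C_i=0$, in both cases $\nu_{1,2}$–a.s. The filters of finitely many full models have a joint density if and only if each pair of them has one.*

**Proof:** For conjugate models, positivity of $M$ and $M'$ forces the $C_i$ to have one sign. The set $\{p'=C\cdot p\}$ is then nonempty, closed and stable under the updates. For dual models,

$$(C^{-1}M'p')^*Mp=c\,(C^{-1}p')^*p\ .$$

So the bilinear relation is preserved by the updates, and it holds at any pair of distinct vertices. In both cases (3) shows that $\nu_{1,2}$ is carried by the stated null set.

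Conversely, $\mathfrak s\subset\mathfrak{sl}_N\oplus\mathfrak{sl}_{N'}$ projects onto both summands. Its intersection with each summand is therefore an ideal of that summand. If one of these ideals is nonzero, $\mathfrak s$ is the whole sum, and Remark 3.4 gives a density.

Otherwise $\mathfrak s$ is the graph of an isomorphism $\sigma$, and $N=N'$. Every automorphism of $\mathfrak{sl}_N(\mathbf C)$ has the form $U\mapsto CUC^{-1}$ or $U\mapsto-CU^*C^{-1}$ [11, Chapter IX]. For $\sigma$ we can take $C$ real, since real linear equations determine it up to a scalar. By Lemma 4.2, $\sigma$ sends some diagonal matrix with distinct entries to a diagonal matrix. So $C$ permutes the axes, and it is diagonal after renaming.

The graph is normalized by $(M(y),M'(y))$. Hence $C^{-1}M'CM^{-1}$ in the first case, and $C^{-1}M'CM^*$ in the second, commutes with $\mathfrak{sl}_N$ and is scalar. The models are therefore conjugate or dual.

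For several models, necessity is clear. For sufficiency we use the Goursat–Ribet argument [14, §1.8]. By the above, $\mathfrak s$ projects onto each pair of summands. For $j\ne1$, the kernel of the $j$–th projection is then an ideal of $\mathfrak s$ that projects onto the first summand. The iterated bracket of these ideals lies in all of them, and it still projects onto the first summand. So $\mathfrak s$ contains the first summand, and likewise all the others. Remark 3.4 concludes the proof. ∎

**Remark 7.2** Both exceptions occur for Gaussian models. Lemma 2.2 with levels $h^i+s$ and $A=M(0)$ gives a conjugate model, for every $s\in\mathbf R^d$. Next suppose that $\Sigma Q^{-1}\Sigma$ is positive for a diagonal matrix of signs $\Sigma$, as happens when all minors of $Q$ are positive. Then the levels $s-h^i$ and $A=\Sigma[M(0)^*]^{-1}\Sigma$ give a dual model.

Taking the second model to be the true one, we learn when the output of a misspecified filter can be corrected afterwards.

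**Corollary 7.3** *For two full models, there is a Borel map $\Phi$ with $p'=\Phi(p)$, $\nu_{1,2}$–a.s., if and only if the models are conjugate.*

**Proof:** A graph is Lebesgue null, so by Theorem 7.1 only dual models need attention. If $N=2$, then $[M^*]^{-1}=(\det M)^{-1}\Omega M\Omega^{-1}$, where $\Omega$ is the rotation by a right angle. So dual models are conjugate.

If $N\ge3$, then $\mathfrak s=\{(U,-CU^*C^{-1}):U\in\mathfrak{sl}_N\}$. The bilinear relation says that the point $p$ lies on the hyperplane defined by $C^{-1}p'$. The group $SL_N(\mathbf R)$ acts transitively on such incident pairs. By Proposition 3.3, $\nu_{1,2}$ is absolutely continuous on the manifold they form. The projection of this manifold to $p$ is a submersion with fibres of dimension $N-2\ge1$. By Fubini's theorem, every Borel graph has measure zero. ∎

## 8 Conclusions

We have shown that the invariant measure of the prediction filter has a density on a homogeneous variety, and we have determined exactly which varieties occur. For full models, a joint density with the derivatives, or with another filter, exists unless one of the explicit relations of Sections 6 and 7 holds. The classification uses both the invertibility of $Q$ and the distinctness of the observation densities. We have not treated singular transition matrices, states that share a density, or the smoothness of the invariant densities.
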